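# Exponential Lower Bounds for Compressing Total Variation Minimization and Multicommodity Flows

Claude

*Autonomous unpublished manuscript*

**Abstract—** We ask whether the unlabeled part of a network can be replaced by a small summary that approximately preserves total variation (TV) minimization for every choice of labels on $k$ given nodes. For vector labels under the maximum norm, duality turns this into the question of whether networks have small flow sparsifiers. We show that they do not. For every constant $q$, there are networks whose multicommodity flows can be preserved within a factor $q$ only by graphs with $\exp(k^{\Omega(1)})$ nodes. The same bound holds for the number of bits in any data structure. Together with a known upper bound, this fixes the space needed for constant-factor approximation at $\exp(k^{\Theta(1)})$. Summaries of polynomial or quasi-polynomial size must lose a factor $(\log k)^{1/3-o(1)}$. The hard networks are the cell graphs of hyperplane arrangements on a torus.

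## I. Introduction

In semi-supervised learning on networks, labels are known at a few nodes of a large empirical graph and must be extended to the others. TV minimization chooses the extension with the smallest weighted sum of differences along edges. Jung, Hero, Mara, Jahromi, Heimowitz and Eldar [1] showed that this problem is dual to a network flow problem. They also showed that its accuracy can be certified by flows between labeled nodes.

The optimal value therefore depends on the unlabeled nodes only through the flows they can carry between the $k$ labeled nodes. This suggests replacing them by a short summary. Such a summary could serve as the single message that a large subnetwork sends across its boundary in a distributed method. For label propagation, which uses squared differences, an exact summary exists: the Schur complement of the Laplacian is a graph on the labeled nodes alone [2].

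We study the corresponding question for TV minimization with vector labels. Vector labels also appear in the network Lasso [3], which compares them in the Euclidean norm. We use the maximum norm, which can represent every finite metric on labels. The dual problem is then a multicommodity flow problem, and a graph that approximately preserves its feasible demands is called a *flow sparsifier*. The approximation factor is called its *quality*.

Vertex sparsifiers were introduced by Moitra [4] and by Leighton and Moitra [5]. Without extra nodes, quality $O(\log k/\log\log k)$ is achievable [5] and quality $\Omega(\sqrt{\log k/\log\log k})$ can be necessary [6]. A central question since then has been whether a moderate number of extra (Steiner) nodes allows constant quality [7], [8], [12]. Chuzhoy [7] achieved constant quality with a size that depends on the capacities. Andoni, Gupta and Krauthgamer [8] achieved quality $1+\varepsilon$ with $\mathrm{poly}(k/\varepsilon)$ nodes when no two unlabeled nodes are adjacent. For general graphs and fixed $\varepsilon$, they gave a data structure of size $\exp(O(k^2\log\log k))$.

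The published lower bounds that allow extra nodes concern nearly exact sparsifiers or restricted constructions. Preserving cuts exactly requires exponential size [9], and preserving flows exactly requires unbounded size [10]. Sparsifiers obtained by contracting nodes require unbounded size at quality $1+\varepsilon$ for a small fixed $\varepsilon$ [11]. The closest work, by Chen, Tan and Yang [12], bounds the quality of contraction-based sparsifiers of slightly superlinear size. None of these results excludes sparsifiers of polynomial size and large constant quality.

Our construction rests on one observation. If traffic moves uniformly along the axes of a torus, then a family of parallel hyperplanes with limited capacity imposes one linear constraint on it. Any number of such families can be superimposed. We impose exponentially many constraints in this way and attach the labeled nodes through a projection of logarithmic dimension. The main step is to show that the projection does not let the traffic evade the constraints.

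Several ingredients have earlier sources. The use of normed spaces for sparsifier lower bounds is due to Makarychev and Makarychev [6]. Subsets of a nearly orthogonal system are used in Pisier's construction of doubly exponentially many normed spaces [13]. Counting arguments for exact sparsifiers appear in [9], and our formula for hyperplane crossings is the classical one of Buffon and Crofton.

The contributions of this paper are as follows.

- Our main result, Theorem 7, shows that quality $q$ requires size $\exp\big(k^{\Omega(1/(q^2\log^3 q))}\big)$. It applies to arbitrary sparsifiers and to arbitrary randomized data structures.
- Corollary 8 shows that the optimal space is $\exp(k^{\Theta(1)})$ for every fixed $q>1$.
- The same corollary shows that quasi-polynomial size forces quality $\Omega((\log k)^{1/3}/\log\log k)$. It also shows that constant quality remains impossible if the size may grow polylogarithmically with the original graph.

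These results need vector labels. They make no claim about scalar labels, whose dual has a single commodity.

**Outline.** Section II defines sparsifiers and sketches, and Section III recalls the duality we need. Section IV constructs the hard networks. Section V derives the lower bounds.

## II. Problem Formulation

We first describe flows and TV minimization on an empirical graph, and then the two kinds of summary.

We write $[n]=\{1,\dots,n\}$. The standard basis vectors are $\mathbf e_f$, and $\mathbf I$ is the identity matrix. Vertical stacking of vectors or matrices is written $(\mathbf A;\mathbf B)$.

### A. The Empirical Graph

An empirical graph $\mathcal G=(\mathcal V,\mathcal E,\mathbf W)$ is a finite undirected graph with positive edge weights $W_e$. It has a training set $\mathcal M\subseteq\mathcal V$ of $k$ labeled nodes, also called terminals.

A *demand* $\mathbf D$ assigns a number $D_{a,a'}\ge0$ to each ordered pair of distinct labeled nodes. It is *routable* if all these amounts can be sent simultaneously along paths, with total load at most $W_e$ on each edge $e$. We denote the set of routable demands by $\mathcal D(\mathcal G)$. For $\mathbf D\neq\mathbf 0$, the maximum concurrent flow is
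$$\lambda_{\mathcal G}(\mathbf D):=\max\{\lambda\ge0:\lambda\mathbf D\in\mathcal D(\mathcal G)\}.$$

### B. TV Minimization

Let $\mathbf x=(\mathbf x_a)_{a\in\mathcal M}$ be label vectors of a common finite dimension. The value of TV minimization is
$$T_{\mathcal G}(\mathbf x):=\min_{\tilde{\mathbf x}}\sum_{\{u,v\}\in\mathcal E}W_{u,v}\|\tilde{\mathbf x}_u-\tilde{\mathbf x}_v\|_\infty\quad\text{s.t. }\tilde{\mathbf x}_a=\mathbf x_a\text{ for all }a\in\mathcal M.\tag{1}$$
In dimension one, this is the problem studied in [1].

### C. Sparsifiers and Sketches

**Definition 1.** A graph $\mathcal H$ with the same training set as $\mathcal G$ is a *flow sparsifier of quality $q$* if
$$\mathcal D(\mathcal G)\subseteq\mathcal D(\mathcal H)\subseteq q\,\mathcal D(\mathcal G).$$

The other nodes, the edges and the real weights of $\mathcal H$ are unrestricted.

When counting bits, we must exclude the trivial cost of storing the scale of the weights. We call $\mathcal G$ *normalized* if the maximum flow between any two labeled nodes lies in $[k^{-3},3]$.

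**Definition 2.** A *$q$-sketch of length $S$* encodes each normalized graph with training set $\mathcal M$ as a string of $S$ bits. A decoder sees only this string and a query.

- For flow queries $\mathbf D$, it must return a number in $[\lambda_{\mathcal G}(\mathbf D),\,q\lambda_{\mathcal G}(\mathbf D)]$.
- For label queries $\mathbf x$, it must return a number in $[T_{\mathcal G}(\mathbf x),\,qT_{\mathcal G}(\mathbf x)]$.

A sketch need only support one of the two query types. It may use shared randomness, in which case each answer must be correct with probability at least $2/3$. Running time is unrestricted.

## III. The Dual of Vector TV Minimization

For a demand $\mathbf D$ and labels $\mathbf x$, put
$$\langle\mathbf D,\mathbf x\rangle:=\sum_{a,a'}D_{a,a'}\|\mathbf x_a-\mathbf x_{a'}\|_\infty .$$
The following counterpart of [1, Prop. 1] is a form of the classical duality between multicommodity flows and metrics [14], [6].

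**Proposition 1.** $T_{\mathcal G}(\mathbf x)=\max_{\mathbf D\in\mathcal D(\mathcal G)}\langle\mathbf D,\mathbf x\rangle$.

*Proof.* Take a routing of $\mathbf D$ and a feasible signal in (1). The triangle inequality along each path shows that $\langle\mathbf D,\mathbf x\rangle$ is at most the objective in (1).

Conversely, by linear programming duality, the maximum equals the minimum of $\sum_eW_e\ell_e$ over lengths $\ell_e\geq0$ satisfying $\mathrm{dist}_\ell(a,a')\ge\|\mathbf x_a-\mathbf x_{a'}\|_\infty$ for all $a,a'\in\mathcal M$. Given such lengths, define coordinate $c$ of $\tilde{\mathbf x}_v$ as $\min_a\big(x_{a,c}+\mathrm{dist}_\ell(v,a)\big)$. On components without labeled nodes, use $\mathbf 0$. This signal is feasible in (1) and changes by at most $\ell_e$ along each edge $e$. ∎

Thus a flow sparsifier of quality $q$ preserves (1) within a factor $q$. Proposition 1 also gives two kinds of certificate. A routable demand shows that $T_{\mathcal G}$ is large, and a signal of small TV shows that $\lambda_{\mathcal G}$ is small.

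## IV. A Network of Hyperplanes

We construct $N$ queries and, for each $\mathcal A\subseteq[N]$, a graph $\mathcal G_{\mathcal A}$. Query $i$ will have a small answer exactly when $i\in\mathcal A$.

Fix integers $t\ge40$ and $r\ge1$, and a power of two $m$. Put
$$\kappa:=2+\ln t,\qquad\delta:=\frac1{\kappa t},\qquad d:=rtm,\qquad L:=2t^2,\qquad\tau:=\frac1{td}.$$
Throughout this section we assume
$$m\delta^2\ge t\qquad\text{and}\qquad d\le\exp(m\delta^2/4).\tag{2}$$

### A. Directions

The $d$ axes of the torus are indexed by triples $f=(g,l,h)\in[r]\times[t]\times[m]$. For fixed $(g,l)$, the $m$ triples $(g,l,h)$ form a *bundle*. Each query uses one bundle for every $g$.

**Lemma 2.** There are $N\ge\exp(r/(3t))$ sets $\mathcal F_1,\dots,\mathcal F_N$ of axes with the following properties. Each $\mathcal F_i$ consists of exactly one bundle for every $g\in[r]$, so $|\mathcal F_i|=rm$. Moreover,
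$$|\mathcal F_i\cap\mathcal F_j|\le 2rm/t\qquad\text{for }i\ne j.\tag{3}$$

*Proof.* Such a set is described by a word in $[t]^r$. By the Chernoff bound, a uniform word agrees with a given word in more than $2r/t$ positions with probability at most $\exp(-r/(3t))$. Greedy selection gives the required number of words. ∎

Next we assign to each axis $f$ a sign vector $\mathbf u_f$ of the much smaller dimension $m$.

**Lemma 3.** There is a matrix $\mathbf U\in\{\pm1\}^{m\times d}$ with columns $\mathbf u_f$ such that $\boldsymbol\Gamma:=\mathbf U^T\mathbf U/m-\mathbf I$ satisfies
$$|\Gamma_{f',f}|\le\delta\qquad\text{and}\qquad\sum_{h\in[m]}\Gamma_{f',(g,l,h)}^2\le1\tag{4}$$
for all $f,f',g,l$.

*Proof.* Choose an independent uniform sign vector for each bundle $(g,l)$. Let $\mathbf u_{(g,l,h)}$ be its entrywise product with row $h$ of an $m\times m$ Hadamard matrix. Each bundle is then an orthogonal basis of $\mathbb R^m$. Hence $\boldsymbol\Gamma$ vanishes within bundles, and Parseval's identity gives the second bound.

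For $f,f'$ in different bundles, $\mathbf u_f^T\mathbf u_{f'}$ is a sum of $m$ independent uniform signs. Its absolute value exceeds $\delta m$ with probability at most $2\exp(-m\delta^2/2)$. There are fewer than $d^2/2$ pairs, so by (2) some outcome satisfies the first bound. ∎

### B. Rank-One Decompositions

Define the $(m+d)\times m$ matrix
$$\mathbf J:=\big((2/L)\mathbf I\,;\ \mathbf U^T/m\big).$$
It satisfies $\|\mathbf J\boldsymbol\theta\|_\infty\le\|\boldsymbol\theta\|_\infty$, and
$$\mathbf J\mathbf U=(\mathbf 0;\mathbf I)+\big((2/L)\mathbf U\,;\ \boldsymbol\Gamma\big).$$

We write both summands in terms of matrices $\mathbf b\mathbf p^T$. Each such term will become a family of hyperplanes with normal $\mathbf p$, across which a signal jumps by $\tau\mathbf b$. The second summand is the error caused by the projection $\mathbf U$. The next result decomposes it with small total jump.

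**Proposition 4.** There is a finite family of vectors $\mathbf b_\omega\in\mathbb R^{m+d}$ and nonzero vectors $\mathbf p_\omega\in\{0,\pm1\}^d$, indexed by $\omega\in\Omega_0$, such that
$$\mathbf J\mathbf U=(\mathbf 0;\mathbf I)+\sum_{\omega\in\Omega_0}\mathbf b_\omega\mathbf p_\omega^T\qquad\text{and}\qquad\sum_{\omega\in\Omega_0}\|\mathbf b_\omega\|_\infty\le\frac{2rm}t.\tag{5}$$
Each $\mathbf p_\omega$ has at most one nonzero entry in each set $\mathcal F_j$. Every $\mathbf e_f$ occurs among the $\mathbf p_\omega$, and $|\Omega_0|=r(2m)^t+d$.

*Proof.* Let $\Omega'$ be the set of tuples $\omega=(g,h_1,\dots,h_t,\epsilon_1,\dots,\epsilon_t)$ in $[r]\times[m]^t\times\{\pm1\}^t$. Put
$$\mathbf p_\omega:=\sum_{l=1}^t\epsilon_l\,\mathbf e_{(g,l,h_l)}.$$
Exactly one of its nonzero entries lies in any given $\mathcal F_j$. Let $\mathbf s_\omega$ be the vector $\boldsymbol\Gamma\mathbf p_\omega$ with every entry clipped to $[-1/t,1/t]$, and set
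$$\mathbf b_\omega:=\frac{rm}{|\Omega'|}\,(\mathbf 0;\mathbf s_\omega).$$
Then $\sum_{\omega\in\Omega'}\|\mathbf b_\omega\|_\infty\le rm/t$.

Fix $f=(g,l,h)$. Let $\mathbb E_f$ denote expectation over uniform $\omega\in\Omega'$, conditioned on its first entry being $g$ and on $h_l=h$. This event has probability $1/(rm)$. Hence column $f$ of $\sum_{\omega\in\Omega'}\mathbf b_\omega\mathbf p_\omega^T$ equals $(\mathbf 0;\mathbb E_f[\epsilon_l\mathbf s_\omega])$. Without clipping, the lower block would be
$$\mathbb E_f[\epsilon_l\boldsymbol\Gamma\mathbf p_\omega]=\boldsymbol\Gamma\mathbf e_f.$$

To bound the effect of clipping, fix a row $f'$ and put $Z:=(\boldsymbol\Gamma\mathbf p_\omega)_{f'}/\delta$. Under $\mathbb E_f$, this is a sum of $t$ independent symmetric variables. By (4), all of them lie in $[-1,1]$, and all but the $l$-th have second moment at most $1/(m\delta^2)$. Using $\cosh y\le1+y^2$ on $[-1,1]$ and then (2), we get
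$$\mathbb E_f\,e^{\pm Z}\le\cosh(1)\Big(1+\frac1{m\delta^2}\Big)^{t-1}\le e^2.$$
The clipping level is $1/t=\kappa\delta$. The error in row $f'$ is therefore at most
$$\delta\,\mathbb E_f(|Z|-\kappa)_+\le\delta e^{-\kappa}\,\mathbb E_f\,e^{|Z|}\le2\delta e^{2-\kappa}=\frac{2}{\kappa t^2}\le\frac1{t^2}.$$

Since also $2/L=1/t^2$, every entry of
$$\mathbf R:=\mathbf J\mathbf U-(\mathbf 0;\mathbf I)-\sum_{\omega\in\Omega'}\mathbf b_\omega\mathbf p_\omega^T$$
has absolute value at most $1/t^2$. Complete the family with the $d$ pairs $(\mathbf b,\mathbf p)=(\mathbf R\mathbf e_f,\mathbf e_f)$. They add at most $d/t^2=rm/t$ to the sum of norms. ∎

We decompose the first summand separately for each query. For $i\in[N]$, let $\Omega_i$ index all vectors $\mathbf p_\omega$ with entries $\pm1$ on $\mathcal F_i$ and $0$ elsewhere, and put $\mathbf b_\omega:=2^{-rm}(\mathbf 0;\mathbf p_\omega)$. Then
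$$\sum_{\omega\in\Omega_i}\mathbf b_\omega\mathbf p_\omega^T=\Big(\mathbf 0\,;\sum_{f\in\mathcal F_i}\mathbf e_f\mathbf e_f^T\Big)\qquad\text{and}\qquad\sum_{\omega\in\Omega_i}\|\mathbf b_\omega\|_\infty=1.\tag{6}$$

For $\mathbf y\in\mathbb R^{m+d}$, let $\|\mathbf y\|_{(i)}$ be the largest absolute value among its first $m$ entries and its entries indexed by $\mathcal F_i$. By (5) and (6),
$$\Big\|\mathbf J\mathbf U\mathbf z-\sum_{\omega\in\Omega_0\cup\Omega_i}\mathbf b_\omega\,\mathbf p_\omega^T\mathbf z\Big\|_{(i)}=0\qquad\text{for all }\mathbf z\in\mathbb R^d.\tag{7}$$

### C. The Graphs

Let $\Omega$ be the disjoint union of $\Omega_0,\dots,\Omega_N$, and choose distinct offsets $o_\omega\in(0,1/2)$. *Family $\omega$* consists of the hyperplanes in $\mathbb R^d$ on which $\mathbf p_\omega^T\mathbf z/\tau+o_\omega$ is an integer. Parallel normals agree up to sign, so the choice of offsets ensures that no hyperplane belongs to two families.

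The arrangement is $L\mathbb Z^d$-periodic. It divides the torus $\mathbb T:=\mathbb R^d/L\mathbb Z^d$ into finitely many convex cells, each inside a cube of side $\tau$. Every facet $\varphi$ separates two cells and belongs to exactly one family $\omega$. Define
$$\sigma(\varphi):=\frac{\mathrm{vol}_{d-1}(\varphi)}{L^d\,\|\mathbf p_\omega\|_2}.$$

Let $\mathbf z$ be uniform on $\mathbb T$. Almost surely, the segment from $\mathbf z$ to $\mathbf z+\mathbf e_f$ changes cells only by passing through the interiors of facets. The starting points for which it crosses $\varphi$ form a prism with base $\varphi$ and height $|p_{\omega,f}|/\|\mathbf p_\omega\|_2$. Hence
$$\mathbb E[\text{number of crossings of }\varphi]=\sigma(\varphi)\,|p_{\omega,f}|.\tag{8}$$
If $p_{\omega,f}\ne0$, the segment crosses $1/\tau$ hyperplanes of family $\omega$. Summing (8) over that family gives
$$\sum_{\varphi\text{ in family }\omega}\sigma(\varphi)=1/\tau.\tag{9}$$

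The training set is the finite group
$$\mathcal M:=(t^{-1}\mathbb Z/L\mathbb Z)^m,\qquad|\mathcal M|=(2t^3)^m.$$
For $\mathbf z\in\mathbb T$, let $a(\mathbf z)\in\mathcal M$ be obtained by rounding each entry of $\mathbf U\mathbf z$ down to a multiple of $1/t$. This is well defined because $\mathbf U$ has integer entries.

**Definition 3.** For $\mathcal A\subseteq[N]$, the graph $\mathcal G_{\mathcal A}$ has labeled nodes $\mathcal M$ and one unlabeled node for each cell. It has two kinds of edges.

1. An *access edge* joins a cell $C$ to $a\in\mathcal M$. Its weight is $2\,\mathbb P\{\mathbf z\in C,\ a(\mathbf z)=a\}$, and it is omitted if this weight is zero.
2. A *facet edge* joins the two cells of a facet $\varphi$ in family $\omega$. Its weight is $c_\omega\sigma(\varphi)$, where
$$c_\omega:=\begin{cases}1/(rm)&\text{if }\omega\in\Omega_0,\\ 2/t&\text{if }\omega\in\Omega_i\text{ and }i\in\mathcal A,\\ 1&\text{if }\omega\in\Omega_i\text{ and }i\in[N]\setminus\mathcal A.\end{cases}$$

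### D. Flows and Signals

The queries do not depend on $\mathcal A$. The demand $\mathbf D^{(i)}$ is the probability distribution of the pair
$$\big(a(\mathbf z),\,a(\mathbf z+\mathbf e_f)\big)=\big(a(\mathbf z),\,a(\mathbf z)+\mathbf u_f\big),$$
where $\mathbf z\in\mathbb T$ and $f\in\mathcal F_i$ are independent and uniform. Its total amount is $1$.

To define the labels, put
$$\rho_i(\mathbf y):=\min_{\boldsymbol\nu\in\mathbb Z^m}\|\mathbf y-L\mathbf J\boldsymbol\nu\|_{(i)}\qquad\text{and}\qquad\Psi_i(\mathbf y):=\big(\rho_i(\mathbf y-\mathbf Ja')\big)_{a'\in\mathcal M}.$$
Here $\rho_i(\mathbf y-\mathbf y')$ is a pseudometric, and its values do not depend on the representatives chosen for elements of $\mathcal M$. The triangle inequality gives
$$\|\Psi_i(\mathbf y)-\Psi_i(\mathbf y')\|_\infty\le\rho_i(\mathbf y-\mathbf y')\le\|\mathbf y-\mathbf y'\|_{(i)}.\tag{10}$$
The labels are $\mathbf x^{(i)}_a:=\Psi_i(\mathbf Ja)$. Combining (10) with the value of coordinate $a'$ shows that
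$$\|\mathbf x^{(i)}_a-\mathbf x^{(i)}_{a'}\|_\infty=\rho_i(\mathbf Ja-\mathbf Ja')\le L/2=t^2.\tag{11}$$

**Proposition 5.** Every pair $(a,a')$ in the support of $\mathbf D^{(j)}$ satisfies $\|\mathbf x^{(j)}_a-\mathbf x^{(j)}_{a'}\|_\infty\ge1$. If $j\notin\mathcal A$, then $\mathbf D^{(j)}$ is routable in $\mathcal G_{\mathcal A}$.

*Proof.* For the first claim, we show that $\|\mathbf J(\mathbf u_f-L\boldsymbol\nu)\|_{(j)}\ge1$ for all $f\in\mathcal F_j$ and $\boldsymbol\nu\in\mathbb Z^m$. If $\boldsymbol\nu=\mathbf 0$, entry $f$ equals $1$. Otherwise, one of the first $m$ entries has absolute value at least $(2/L)(L-1)\ge1$.

For the second claim, draw $\mathbf z$ and $f\in\mathcal F_j$ as above. Walk from $a(\mathbf z)$ to the cell of $\mathbf z$, follow the segment to $\mathbf z+\mathbf e_f$, and exit to $a(\mathbf z+\mathbf e_f)$. The distribution of this walk routes $\mathbf D^{(j)}$, and the load on an edge is its expected number of traversals.

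Both ends of the segment are uniform on $\mathbb T$, so the load on each access edge equals its weight. By (8), the load on a facet edge in family $\omega$ is
$$\sigma(\varphi)\cdot\frac1{rm}\sum_{f\in\mathcal F_j}|p_{\omega,f}|.$$
For $\omega\in\Omega_0$, the second factor is at most $1/(rm)$ by Proposition 4. For $\omega\in\Omega_i$ with $i\in[N]\setminus\{j\}$, it is at most $2/t$ by (3). For $\omega\in\Omega_j$, it equals $1$. Since $j\notin\mathcal A$, it is at most $c_\omega$ in every case. ∎

**Proposition 6.** If $i\in\mathcal A$, then $T_{\mathcal G_{\mathcal A}}(\mathbf x^{(i)})\le8/t$.

*Proof.* For $\mathbf z\in\mathbb R^d$, define
$$\mathbf y(\mathbf z):=\sum_{\omega\in\Omega_0\cup\Omega_i}\tau\big\lfloor\mathbf p_\omega^T\mathbf z/\tau+o_\omega\big\rfloor\,\mathbf b_\omega .$$
This function is constant on each cell of the arrangement in $\mathbb R^d$.

Let $\boldsymbol\mu\in\mathbb Z^d$. Replacing $\mathbf z$ by $\mathbf z+L\boldsymbol\mu$ adds $L\sum_\omega\mathbf b_\omega\mathbf p_\omega^T\boldsymbol\mu$ to $\mathbf y(\mathbf z)$. By (7), this agrees with $L\mathbf J(\mathbf U\boldsymbol\mu)$ in all entries seen by $\|\cdot\|_{(i)}$. Since $\mathbf U\boldsymbol\mu\in\mathbb Z^m$, the value $\Psi_i(\mathbf y(\mathbf z))$ is well defined on each cell of $\mathbb T$. We use these values to extend $\mathbf x^{(i)}$.

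*Access edges.* Each rounded term differs from $\mathbf p_\omega^T\mathbf z$ by at most $\tau$. By (5)–(7),
$$\|\mathbf y(\mathbf z)-\mathbf J\mathbf U\mathbf z\|_{(i)}\le\tau\,(2rm/t+1)\le\tau d=1/t.$$
Also $\rho_i(\mathbf J\mathbf U\mathbf z-\mathbf Ja(\mathbf z))\le1/t$. By (10), the signal changes by at most $2/t$ along each access edge. These edges have total weight $2$, so they contribute at most $4/t$.

*Facet edges.* Across a facet in a family $\omega\in\Omega_0\cup\Omega_i$, the vector $\mathbf y$ changes by $\pm\tau\mathbf b_\omega$. Across any other facet it does not change. By (9) and (10), the facet edges contribute at most
$$\sum_{\omega\in\Omega_0\cup\Omega_i}c_\omega\|\mathbf b_\omega\|_\infty\le\frac1{rm}\cdot\frac{2rm}t+\frac2t\cdot1=\frac4t.$$
Adding the two contributions proves the claim. ∎

## V. How Large Must a Summary Be?

Propositions 5 and 6 show that approximate answers to the $N$ queries reveal the set $\mathcal A$. It remains to choose the parameters and count.

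**Theorem 7.** There is an absolute constant $c>0$ with the following property. Let $q\ge2$ and $(q\ln q)^3\le c\ln k$, and put
$$B:=\exp\Big(k^{\,c/(q^2\ln^3q)}\Big).$$

1. Every $q$-sketch for $k$ labeled nodes has length at least $B$. This holds for either query type, and also for randomized sketches.
2. Some graph with $k$ labeled nodes has no flow sparsifier of quality $q$ with fewer than $B$ nodes.

*Proof.* *Parameters.* Let $t:=\lceil20q\rceil$. Let $m$ be the largest power of two with $(2t^3)^m\le k$, which exists if $c$ is small. Then $m\ge\ln k/(2\ln(2t^3))$. Hence, for an absolute constant $c_1>0$,
$$Y:=m\delta^2\ge\frac{c_1\ln k}{q^2\ln^3q}\ge\frac{c_1}{c}\,q.$$
Take $c\le c_1/1000$. Then $Y\ge\max\{t,2000\}$ and $m=Y\kappa^2t^2\le Y^5$. The choice $r:=\lfloor e^{Y/4}/(tm)\rfloor$ satisfies (2). By Lemma 2,
$$\ln N\ge\frac r{3t}\ge\frac{e^{Y/4}}{6Y^7}\ge3e^{Y/8}.$$
Therefore $N^{1/3}\ge B$.

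*Normalization.* Add labeled nodes until there are exactly $k$. They have no demand, and in each label query they copy the label of one fixed existing node. Join every two labeled nodes by an edge of weight $k^{-3}$. Every labeled node has weighted degree at most $3$, so the graph is normalized. We still call it $\mathcal G_{\mathcal A}$.

By (11), the new edges add at most $t^2/(2k)\le1/(4t)$ to the bound in Proposition 6. Propositions 1, 5 and 6 now give
$$\begin{aligned}j\notin\mathcal A&\ \Longrightarrow\ \lambda_{\mathcal G_{\mathcal A}}(\mathbf D^{(j)})\ge1\ \text{ and }\ T_{\mathcal G_{\mathcal A}}(\mathbf x^{(j)})\ge1,\\ j\in\mathcal A&\ \Longrightarrow\ \lambda_{\mathcal G_{\mathcal A}}(\mathbf D^{(j)})\le T_{\mathcal G_{\mathcal A}}(\mathbf x^{(j)})\le9/t<1/(2q).\end{aligned}\tag{12}$$

*Sketches.* By (12), a correct answer to query $j$ is at least $1$ exactly when $j\notin\mathcal A$. Let $\mathcal A$ be uniformly random, so that its $N$ membership bits are independent. Each bit can be recovered from the sketch with probability at least $2/3$.

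Let $h_2$ denote binary entropy. By Fano's inequality, the sketch has mutual information at least $1-h_2(1/3)>1/13$ with each bit, conditionally on the shared randomness. Since the bits are independent, its length is at least the sum of these amounts. This sum exceeds $N/13\ge N^{1/3}$, which proves the first claim.

*Sparsifiers.* Suppose that every $\mathcal G_{\mathcal A}$ has a sparsifier $\mathcal H_{\mathcal A}$ of quality $q$ with at most $s$ nodes. We may take all these graphs to have the same $s$ nodes. Obtain $\mathcal H'_{\mathcal A}$ by capping each weight at $1$ and then rounding it up to a multiple of $1/(2s^2)$. We claim that
$$\mathbf D^{(j)}\text{ is routable in }\mathcal H'_{\mathcal A}\quad\Longleftrightarrow\quad j\notin\mathcal A.\tag{13}$$

If $j\notin\mathcal A$, then $\mathbf D^{(j)}$ is routable in $\mathcal H_{\mathcal A}$. A routing along simple paths puts load at most $1$ on each edge, so it remains feasible in $\mathcal H'_{\mathcal A}$.

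Conversely, take a routing of $\mathbf D^{(j)}$ in $\mathcal H'_{\mathcal A}$. It exceeds each weight of $\mathcal H_{\mathcal A}$ by at most $1/(2s^2)$, and there are fewer than $s^2/2$ edges. Deleting path flow of total amount at most $1/4$ makes it feasible in $\mathcal H_{\mathcal A}$. The remaining demand $\mathbf D'$ satisfies $\langle\mathbf D',\mathbf x^{(j)}\rangle\ge3/4$ by Proposition 5. Since $\mathbf D'/q$ is routable in $\mathcal G_{\mathcal A}$, Proposition 1 gives $T_{\mathcal G_{\mathcal A}}(\mathbf x^{(j)})\ge3/(4q)$. By (12), $j\notin\mathcal A$.

By (13), the $2^N$ graphs $\mathcal H'_{\mathcal A}$ are distinct. Consequently
$$2^N\le(2s^2+1)^{s^2/2}\le2^{s^3},$$
and $s\ge N^{1/3}\ge B$. ∎

For comparison, [8, Thm. 3.2] gives, for $0<\varepsilon<1/8$, a data structure that approximates every $\lambda_{\mathcal G}(\mathbf D)$ within a factor $1+\varepsilon$. It uses $\big(O(\varepsilon^{-1}\log k)\big)^{k^2}$ words, where a word can hold $\log k$ bits or an approximate pairwise maximum flow value. For normalized graphs and fixed $\varepsilon$, a word therefore needs $O(\log k)$ bits.

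**Corollary 8.** The following statements hold as $k\to\infty$.

1. For each fixed $q>1$, the minimum length of a $q$-sketch is $\exp(k^{\Theta(1)})$.
2. Sparsifiers or sketches of size at most $\exp(\exp((\ln k)^{0.3}))$ have worst-case approximation factor $\Omega\big((\ln k)^{1/3}/\ln\ln k\big)$.
3. There is no fixed $q$ for which graphs with $n$ nodes always have sparsifiers or sketches of factor $q$ and size $\exp\big(k^{o(1)}+(\ln n)^{0.49}\big)$.

*Proof.* For the first statement, apply Theorem 7 with $\max\{q,2\}$ and use the upper bound just cited. That bound also covers label queries, since Proposition 1 gives $T_{\mathcal G}(\mathbf x)=\sup_{\mathbf D\neq\mathbf 0}\lambda_{\mathcal G}(\mathbf D)\langle\mathbf D,\mathbf x\rangle$.

For the second statement, choose $q$ with $(q\ln q)^3=c\ln k$. Then $q=\Theta((\ln k)^{1/3}/\ln\ln k)$ and $B=\exp(e^q)$, which exceeds the stated size.

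For the third statement, we count the nodes of $\mathcal G_{\mathcal A}$. Since $N\le t^r$, the number of hyperplane families is
$$r(2m)^t+d+N2^{rm}=2^{O(d)}.$$
At most $Ld/\tau+1$ hyperplanes of each family meet $[0,L]^d$. An arrangement of $H$ hyperplanes in $\mathbb R^d$ has at most $(H+1)^d$ cells. As $\ln k=O(d)$, it follows that $\ln n=O(d^2)$.

For fixed $q$, we have $d\le3t^2m\ln N=O(\ln k\cdot\ln N)$ and $\ln N\ge k^{\Omega(1)}$. Hence $k^{o(1)}+(\ln n)^{0.49}=o(\ln N)$. The proposed size is thus $N^{o(1)}$, whereas the proof of Theorem 7 requires size $N^{1/3}$. ∎

## VI. Conclusion

We have shown that the flows between $k$ nodes of a network can contain $\exp(k^{\Omega(1)})$ bits of information that survive any fixed approximation factor. Constant-quality flow sparsifiers of polynomial size therefore do not exist in general. By duality, vector TV minimization under the maximum norm has no small counterpart of the Schur complement, even approximately.

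Three questions are left open. First, the exponent in Theorem 7 decreases as $q$ grows, and we do not know whether this is necessary. Second, for summaries of polynomial size, a gap remains between our bound $(\log k)^{1/3-o(1)}$ and the quality achieved in [5]. Third, our argument uses both separate commodities and the maximum norm. It does not determine the number of bits needed for constant-factor approximation with scalar or Euclidean labels.
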